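# How to Reduce Minimax Risk to Binary Data with One Chain of Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main result of Schlag (2007, Proposition 1). It reduces minimax risk for independent observations in $[0,1]^K$ to minimax risk for binary observations when loss depends on the distribution only through its mean vector. The risk identity is obtained by reading one random variable in two ways, and the three statements on minimax strategies come from one chain of inequalities. Two facts about binary distributions used in the original proof are not needed.

As in the original argument, the random transformation into binary data has to map the set of possible distributions into itself and has to be computable from the observed data. Examples show that neither condition can be omitted.

*Keywords:* minimax risk, binomial transformation, bounded outcomes, finite samples.

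*JEL classification:* C44, C14.

## 1 Introduction

This note concerns decisions about the means of bounded random variables. Schlag (2007) showed that nothing is lost in terms of maximal risk if each observation is first replaced by a random binary vector with the same expectation. Our objective is to prove all five parts of his result in fewer steps.

We first recall earlier work. Hodges and Lehmann (1950) passed from binary to bounded outcomes when estimating a mean under quadratic loss. Schlag (2007) traces the random transformation to Cucconi (1968), Gupta and Hande (1992) and Schlag (2003). It has since been applied to treatment choice by Stoye (2009) and by Guggenberger and Huang (2025). Averaged versions appear in the minimax estimators of Sudijono et al. (2026, Theorem 2.3) and Hull (2026, Theorem 1). These later papers treat particular decision problems. The simplest earlier proof of the general statement known to us is Schlag's own.

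The idea used here is that the transformation can be counted either as the first step of the strategy or as the last step in generating the data. This is the easy direction in the comparison of experiments of Blackwell (1953); see van Rooyen (2025, Theorem 22) for a recent account. We prove what we need directly.

The gain is modest. Schlag's proof is one paragraph long and ours rests on the same transformation, so we claim no new method. We remove two of its steps, one of which does not extend as written to paired data, and we merge the remaining deductions into a single line.

Section 2 contains the setting, the proof and a comparison with the original. Section 3, which is not needed for the proof, explains why our two conditions are required. Section 4 concludes.

## 2 Loss Based on Means

Let $\mathcal P$ be a nonempty set of distributions on $[0,1]^K$ and let $\mathcal P^b$ consist of its members that are concentrated on $\{0,1\}^K$. Write $\mu(P)$ for the mean vector of $P$.

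Vectors $Y^{(1)},\dots,Y^{(N)}$ are drawn independently from an unknown $P\in\mathcal P$. Of $Y^{(n)}$ the decision maker sees the components in a given set $o_n\subseteq\{1,\dots,K\}$. This includes *paired data*, where all components are seen, and *independent samples*, where $|o_n|=1$. A *strategy* $f$ is a Markov kernel from the observed data to a measurable set $\mathcal G$ of choices.

A *mean preserving binary transformation* is a Markov kernel $t$ that turns each $y\in[0,1]^K$ into a random vector $t(y)\in\{0,1\}^K$ with $E\,t(y)=y$. Schlag's examples are $t_k(y)=1\{U_k\le y_k\}$ with $U_k$ uniform on $[0,1]$, where the $U_k$ are either independent (the *independent* transformation) or all equal (the *correlated* transformation).

Fix any such $t$. Let $P^b$ be the distribution of $t(Y)$ when $Y$ has distribution $P$. Let $f^b$ be the rule that applies $t$ independently to each $Y^{(n)}$ and passes the components in $o_n$ of the result to $f$. We maintain two conditions.

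**(A)** $P^b\in\mathcal P$ for every $P\in\mathcal P$.

**(B)** For each $n$, the distribution of $(t_k(y))_{k\in o_n}$ depends on $y$ only through $(y_k)_{k\in o_n}$.

Both are used in Schlag (2007). Condition (A) is part of the identity $\mathcal P^b=\{P^b:P\in\mathcal P\}$ stated in his Section 2. Condition (B) ensures that $f^b$ is a strategy, and it is implicit where he applies $t$ to the observed data. It holds for every $t$ under paired data or independent samples, and for every choice of the sets $o_n$ under the independent or correlated transformation. He also assumes that $\mathcal P$ is convex, which neither proof requires.

### 2.1 Minimax Risk

Choosing $z$ under $P$ causes the loss $W(z,\mu(P))\in\mathbb R$, where $W$ is measurable in $z$. The *risk* $R(f,P)$ is the expected loss. Risks are taken to exist, possibly with infinite values. Let

$$
M(f)=\sup_{P\in\mathcal P}R(f,P),\qquad M^b(f)=\sup_{P\in\mathcal P^b}R(f,P),\qquad v=\inf_f M(f).
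$$

**Proposition 1 (Schlag, 2007)** *Assume (A) and (B). Let $f$ and $f^*$ be strategies.*

*(ia) $R(f^b,P)=R(f,P^b)$ for every $P\in\mathcal P$.*

*(ib) For every $\mu_0\in[0,1]^K$,*

$$
\{R(f^b,P):P\in\mathcal P,\ \mu(P)=\mu_0\}\subseteq\{R(f,P):P\in\mathcal P,\ \mu(P)=\mu_0\}.
$$

*In particular, $M(f^b)\le M(f)$.*

*(ic) If $f^*$ minimizes $M$ then $f^{*b}$ minimizes $M$.*

*(ii) If $f^*$ minimizes $M^b$ then $f^{*b}$ minimizes $M$.*

*(iii) If $f^*$ minimizes $M$ then $M(f^*)=M^b(f^*)$.*

In words, transforming a strategy creates no new value of risk at any mean vector. A solution for binary distributions yields a solution for all of $\mathcal P$, and the maximal risk of any minimax strategy can be computed from binary distributions alone.

**Proof.** Draw the sample from $P$, transform each $Y^{(n)}$ independently into $X^{(n)}=t(Y^{(n)})$, and let $Z$ be the choice that $f$ makes from the observed components of $X^{(1)},\dots,X^{(N)}$. By definition, $Z$ is the choice of $f^b$ under $P$. It is also the choice of $f$ under $P^b$, because the $X^{(n)}$ are independent draws from $P^b$. Since $\mu(P^b)=E\,E[X^{(1)}\mid Y^{(1)}]=\mu(P)$, both risks in (ia) equal $E\,W(Z,\mu(P))$. This proves (ia), and also (ib), as $P^b$ belongs to $\mathcal P$ and has the same mean as $P$.

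From (ia) and $P^b\in\mathcal P^b\subseteq\mathcal P$ we obtain, for every strategy $f$,

$$
v\ \le\ M(f^b)\ \le\ M^b(f)\ \le\ M(f). \tag{1}
$$

Taking infima over $f$ shows that $\inf_f M^b(f)=v$. If $f$ minimizes $M^b$ then the third term of (1) equals $v$, hence so does the second, which is (ii). If $f$ minimizes $M$ then all four terms are equal, which gives (ic) and (iii). ■

### 2.2 Comparison with the Original Proof

Both proofs use iterated expectations to show that the mean is preserved. They differ in three places.

First, Schlag identifies the distribution of a transformed observation from its mean. This works for a single component. It does not work for paired data, since the uniform distributions on $\{(0,0),(1,1)\}$ and on $\{(0,1),(1,0)\}$ have the same mean vector and can be told apart from one observation. The proof above never computes $P^b$, so it applies unchanged to every $K$ and every pattern of observation satisfying (B).

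Second, his proof of (iii) passes through the equality $M(f^{*b})=M^b(f^*)$, derived from (ia). That derivation uses the fact that every member of $\mathcal P^b$ is the transform of some member of $\mathcal P$. The chain (1) only needs transforms to lie in $\mathcal P^b$.

Third, he leaves (ib), (ic) and (ii) to the reader and argues separately for (iii). Here the same comparison of suprema is made once, for an arbitrary strategy, and it proves (ic), (ii) and (iii) together.

## 3 Role of the Assumptions

We now check that the proof has not become short at the expense of the statement.

### 3.1 Invariance

When listing his assumptions, Schlag asks only that $\mathcal P$ be convex and that $P^b$ lie in the *closure* of $\mathcal P$. He then states and uses the identity $\mathcal P^b=\{P^b:P\in\mathcal P\}$, which implies (A). For closed $\mathcal P$ there is no difference. In general the closure condition alone does not suffice.

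**Example 1** Let $K=N=1$, $o_1=\{1\}$, $\mathcal G=\{0,1\}$ and $W(z,\mu)=z$. Let $f$ choose $1$ exactly when the observation lies in $\{0,1\}$. Then $R(f,P)=P(\{0,1\})$ and $R(f^b,P)=1$.

The set $\mathcal P=\{P:P(\{0,1\})=0\}$ is convex and weakly dense in the set of all distributions on $[0,1]$. On this set $f$ has risk $0$, so $f$ is minimax while $f^b$ is not. Both (ib) and (ic) fail.

If closure is understood in total variation, take $\mathcal P=\{P:P(\{0,1\})<1\}$. This set is convex and dense in that sense, and the inclusion in (ib) again fails.

For paired data with at least two observations, no weaker condition can replace (A).

**Proposition 2** *Consider paired data with $N\ge2$. If the inclusion in (ib) holds for every finite choice set, every loss function, every strategy and every $\mu_0$, then (A) holds.*

**Proof.** Fix $P\in\mathcal P$ and write $p_x=P^b(\{x\})$. Let $f$ choose the number

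$$
\sum_{x\in\{0,1\}^K}\big(1\{Y^{(1)}=x\}-p_x\big)\big(1\{Y^{(2)}=x\}-p_x\big),
$$

let $\mathcal G$ be the finite set of its possible values, and set $W(z,\mu)=z$. By independence, $R(f,Q)=\sum_x(Q(\{x\})-p_x)^2$ for any distribution $Q$ on $[0,1]^K$. As the $p_x$ sum to one, this risk vanishes if and only if $Q=P^b$.

The proof of (ia) did not use (A), so $R(f^b,P)=R(f,P^b)=0$. The inclusion in (ib) now provides $Q\in\mathcal P$ with $R(f,Q)=0$. Hence $P^b=Q\in\mathcal P$. ■

### 3.2 Partial Observation

Without (B) the rule $f^b$ need not be a strategy. Part (iii) does not mention $f^b$, but it can fail as well.

**Example 2** Let $K=3$, $N=1$ and $o_1=\{1,2\}$. For $s\in\{0,1\}$ put $a_s=(\tfrac12,\tfrac12,s)$, and let

$$
B_0=\{(0,0,0),(1,1,0)\},\qquad B_1=\{(1,0,1),(0,1,1)\}.
$$

Let $t(a_s)$ be uniform on $B_s$, and let $t$ be the independent transformation at all other points. Then $t$ is mean preserving. The set $\mathcal P$ of all distributions on $\{a_0,a_1\}\cup B_0\cup B_1$ is closed and convex and satisfies (A). Let $\mathcal G=\{0,1\}$ and $W(z,\mu)=1\{\mu_3=1-z\}$.

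The point masses at $a_0$ and $a_1$ generate the same observed data. The risks of any strategy at these two distributions therefore sum to one, so $v\ge\frac12$.

Let $f^*$ choose $|y_1-y_2|$ when the observed pair is binary and toss a fair coin otherwise. A loss is possible only if $\mu_3\in\{0,1\}$, in which case $Y_3=\mu_3$ almost surely. On $B_0\cup B_1$ the strategy chooses $y_3$ and so incurs no loss. Hence $M(f^*)=\frac12$ and $M^b(f^*)=0$. Thus $f^*$ is minimax and (iii) fails.

## 4 Conclusion

Under (A) and (B), the reduction to binary data follows from one identity between risks and the chain (1). The argument uses only that the transformation can be carried out by the decision maker, keeps the distribution within the model and leaves the parameter of interest unchanged. Binary values matter afterwards, because they make the reduced set of distributions finite dimensional.
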